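# Presence-only data and stationary Gaussian fields

Claude

*Autonomous unpublished manuscript*

SUMMARY:

Presence-only data determine the probability of presence up to a constant factor, so the population prevalence of a species cannot be identified without a further assumption. We ask whether the standard assumption of geostatistics suffices, namely that the logit is one realization of a stationary Gaussian field. We show that it does, even on a fixed bounded region and with unknown mean and covariance. A single estimator is strongly consistent for every such field whose covariance is Hölder continuous and whose correlation is bounded away from one at long range. This estimator comes from a minimax argument and has no closed form. For Matérn-type fields of smoothness $\alpha$ on a uniform landscape in $d$ dimensions, no estimator based on $n$ presences converges faster than $n^{-d/(4\alpha+2d)}$. An explicit regression estimator attains this rate when $\alpha$ is known and not an integer, and either $d=1$ and $\alpha\ge 1/2$, or $d=2$ and $\alpha>1$.

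KEY WORDS: Presence-only data; Prevalence; Identifiability; Gaussian random field; Fixed-domain asymptotics

## 1. Introduction

Multiplying every probability of presence by the same constant leaves the distribution of presence-only data unchanged. For this reason the EM algorithm of Ward, Hastie, Barry, Elith and Leathwick (2009) takes the population prevalence $\pi$ as an input. Their Proposition 7 states that $\pi$ is not identifiable when the logit $\eta$ is unrestricted. It adds that identification requires unrealistic structure, such as linearity, and that the resulting estimates are very variable.

Later work has examined which structures suffice. Lele and Keim (2006) and Royle et al. (2012) use parametric forms, whose fragility was demonstrated by Phillips and Elith (2013) and Hastie and Fithian (2013). Recent results allow additive and block additive forms (arXiv:2508.12446; arXiv:2612.47769). Another approach assumes that the probability of presence approaches one somewhere (Blanchard, Lee and Scott, 2010). Each of these conditions restricts the shape or the height of the surface.

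Spatial statisticians routinely make a different kind of assumption, treating the surface as a realization of a stationary Gaussian field (Diggle, Tawn and Moyeed, 1998). With a logistic link and presence records, this is essentially the sigmoidal Cox process of Adams, Murray and MacKay (2009). Kirichenko and van Zanten (2015) give convergence rates for the intensity of that process, but do not separate it into a constant and a probability.

It is not obvious that this separation is possible. A Matérn field has positive probability of lying near any given continuous surface. On a bounded region its probabilities of presence stay away from one. In the plane, even its own variance and range cannot be estimated consistently (Zhang, 2004).

We show that $\pi$ can nevertheless be estimated without a model for the covariance. The closest earlier ideas are quadratic variation limits (Baxter, 1956) and the result of Chan and Wood (2004) that increments of a transformed Gaussian field are scaled by the derivative of the transformation. Those results require regular behavior of the covariance at the origin. Our argument also covers fields with no smoothness exponent, infinitely differentiable fields and analytic fields, and it gives one estimator for all of them. We know of no earlier result of this generality.

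## 2. The prevalence problem and Gaussian fields

Let the landscape be $S=[0,1]^d$, with a background density $f$ that is bounded away from zero and may be unknown. Write $\sigma(t)=e^t/(1+e^t)$ and

$$p(x)=\sigma(\eta(x)),\qquad \pi=\int_S pf,\qquad r(x)=p(x)/\pi .$$

Given $\eta$, we observe independent random samples of $n_p$ presences from the density $rf$ and $n_u$ background locations from $f$. Both sizes are indexed by $n$ and are at least $n$. The surface is drawn once, and neither it nor $S$ changes with $n$.

The data determine $r$. For $0<\theta<1$, the same $r$ arises from the logit $\Psi_\theta(\eta)$, where

$$\Psi_\theta(t)=\operatorname{logit}\{\theta\sigma(t)\},\qquad \Psi_\theta'(t)=\frac{1-\sigma(t)}{1-\theta\sigma(t)}. \tag{1}$$

Note that $\Psi_\theta'$ is positive and strictly decreasing.

Let $\mathcal G$ be the class of stationary Gaussian laws on $\mathbb R^d$, with any constant mean $m$, whose covariance $K$ satisfies

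$$K(0)-K(x)=O(|x|^a)\ \text{ as } x\to0 \text{ for some } a>0,\qquad \limsup_{|x|\to\infty}K(x)<K(0). \tag{2}$$

This class contains the Matérn, squared exponential, Cauchy and spherical models, their anisotropic versions and their sums. The first condition gives Hölder continuous paths. The second excludes, among others, constant fields, for which $r\equiv1$ carries no information.

PROPOSITION 1: *There is a sequence of estimators $\hat\pi_n$, depending only on the two samples, such that $\hat\pi_n\to\pi$ almost surely for every law of $\eta$ in $\mathcal G$ and every $f$ bounded away from zero.*

This does not conflict with non-identifiability for unrestricted $\eta$. The proof gives a set of surfaces that has probability one under every law in $\mathcal G$, and that contains at most one surface for each $f$ and $r$.

### 2.1 *The estimation procedure*

Put $\bar p=\int_S p(x)\,dx$. Let $\mathcal G_k$ consist of the laws with $|m|\le k$, $K(0)\le k$ and

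$$K(0)-K(x)\le k|x|^{1/k}\ \text{ for } |x|\le1,\qquad K(0)-K(x)\ge 1/k\ \text{ for } |x|\ge k .$$

These classes increase to $\mathcal G$. The procedure has three steps.

(1) For each $k$, choose a Lipschitz map $T_k:L^1(S)\to[0,1]$ such that

$$\sup_{\mu\in\mathcal G_k}\mathbb E_\mu\,|T_k(p/\bar p)-\bar p|\le 2^{-k}. \tag{3}$$

(2) Divide $S$ into about $\sqrt n$ equal cubes. On each cube, let $\hat r$ be the fraction of presences divided by the fraction of background locations, or 1 if either is zero.

(3) Take the largest $k\le n$ for which $T_k$ has Lipschitz constant at most $\log n$, or $k=1$ if there is none. Report $\hat\pi_n=T_k(\hat r/\!\int\hat r)\big/\!\int\hat r$.

The difficulty is to show that step (1) is possible.

### 2.2 *A simple example*

Let $d=1$ and let $K$ be exponential. Then $\eta$ accumulates quadratic variation at a constant rate $b^2$. The derivative of $\log\sigma$ is $1-\sigma$, so $\log r$ accumulates quadratic variation at rate $q(x)^2$, where

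$$q(x)=b\,\{1-\pi r(x)\}.$$

A plot of $q$ against $r$ is therefore a straight line that reaches zero at $r=1/\pi$. The correct prevalence is the one that makes the logit equally rough everywhere. To use this idea throughout $\mathcal G$, we need a way to compare roughness at two locations that does not involve $K$.

## 3. Details and development of the estimator

We first define a family of roughness seminorms. We use it to identify $\pi$ under every mixture of laws in $\mathcal G$, and then deduce (3).

### 3.1 *A measure of local roughness*

For an absolutely convergent power series $g(z)=\sum_j g_jz^j$ on $[-1,1]$, put $\|g\|_A=\sum_{j\ge1}|g_j|$. For $u\in C[-1,1]$ and $\lambda>0$ define

$$N_\lambda(u)=\inf_g\{\lambda\|u-g\|_\infty+\|g\|_A\}.$$

This is a form of Peetre's $K$-functional (Bergh and Löfström, 1976). It is a continuous seminorm that vanishes on constants and is unchanged by the reflection $z\mapsto-z$. As a function of $\lambda$ it is concave and nondecreasing, with limit zero as $\lambda\to0$.

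PROPOSITION 2: *Let $\Psi$ be analytic near $t$, with $\Psi'(t)>0$. Suppose that $\|u-t\|_\infty\le\epsilon$ and $N_\lambda(u)\le\epsilon$. Then as $\epsilon\to0$, uniformly in $u$ and $\lambda$,*

$$N_\lambda(\Psi(u))=\{\Psi'(t)+O(\epsilon)\}\,N_\lambda(u).$$

*Proof.* Taking $g\equiv t$ gives $N_\lambda(u)\le\lambda\epsilon$. We may therefore restrict the infimum to $g$ with $\|u-g\|_\infty\le2\epsilon$ and $\|g\|_A\le2\epsilon$. For these $g$,

$$\|\Psi(u)-\Psi(g)\|_\infty\le\{\Psi'(t)+O(\epsilon)\}\|u-g\|_\infty .$$

Since the sum of absolute coefficients is submultiplicative, we also have

$$\|\Psi(g)\|_A\le\sum_{j\ge1}\frac{|\Psi^{(j)}(g_0)|}{j!}\|g\|_A^j\le\{\Psi'(t)+O(\epsilon)\}\|g\|_A .$$

This proves the upper bound. Applying it to $\Psi^{-1}$ and $\Psi(u)$ gives the lower bound. ∎

Now let $\eta$ be a continuous stationary Gaussian process on the line, with spectral measure $F$. Call its law *analytic* if $\int e^{a|\omega|}dF(\omega)<\infty$ for some $a>0$. In that case its paths are almost surely real analytic on $\mathbb R$ (Belyaev, 1959). We need the converse in the following form, where $\eta_{x,\rho}(z)=\eta(x+\rho z)$.

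PROPOSITION 3: *If the law is not analytic, then for each $x$ and $\rho>0$, almost surely $N_\lambda(\eta_{x,\rho})\to\infty$ as $\lambda\to\infty$. In particular, the path is almost surely not analytic near $x$.*

*Proof.* Suppose that $\sup_\lambda N_\lambda(\eta_{x,\rho})<B$ with positive probability. On this event $\eta_{x,\rho}$ is a uniform limit of series with $\|g\|_A\le B$. It is then itself a power series on $(-1,1)$, with nonconstant coefficients bounded by $B$. For $j\ge1$, the $j$th difference quotients of $\eta$ at $x$ thus have a limit bounded by $Bj!\rho^{-j}$.

These quotients are centered Gaussian variables, and any such variable $Z$ satisfies $\mathbb P(|Z|\le t)\le t/\mathrm{sd}(Z)$. Their variances are therefore eventually at most $C(j!\rho^{-j})^2$, with $C$ independent of $j$. Fatou's lemma gives the same bound for $\int\omega^{2j}dF$. Hence $F$ has an exponential moment, a contradiction.

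Finally, a path analytic near $x$ has $\sup_\lambda N_\lambda(\eta_{x,\rho})\le\|\eta_{x,\rho}\|_A<\infty$ for all small rational $\rho$. ∎

Fix distinct locations $x_1,x_2$ and a non-analytic law. The functions

$$\ell_i(\lambda)=\log N_\lambda(\eta_{x_i,\rho}),\qquad i=1,2,$$

increase continuously from $-\infty$ to $\infty$. For a level $s\in\mathbb R$, define the *roughness contrast*

$$\Delta_\rho(s;\eta)=\tfrac12\{\ell_1(\lambda)-\ell_2(\lambda)\},\quad\text{where $\lambda$ solves}\quad \tfrac12\{\ell_1(\lambda)+\ell_2(\lambda)\}=s .$$

Thus $\lambda$ is chosen by the path, and no knowledge of $K$ is needed.

Because both $\ell_i$ increase, $\Delta_\rho$ is 1-Lipschitz in $s$. This gives a stability property. Suppose a second path $\tilde\eta$ satisfies $|\tilde\ell_i(\lambda)-\ell_i(\lambda)-c_i|\le\epsilon$ for $i=1,2$, at the $\lambda$ that defines $\Delta_\rho(s;\eta)$. Then

$$\Big|\Delta_\rho\Big(s+\frac{c_1+c_2}2;\tilde\eta\Big)-\Delta_\rho(s;\eta)-\frac{c_1-c_2}2\Big|\le2\epsilon . \tag{4}$$

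To absorb the shift of level in (4), we randomize the level. For $\rho<1$, let $s_\rho$ be uniform on $[\tfrac23\log\rho,\tfrac13\log\rho]$ and independent of everything else.

PROPOSITION 4: *For every non-analytic law:*

*(a) $\mathbb P\{|\Delta_\rho(s;\eta)|>2\log B\}\le C/B$ for all $s$, $\rho$ and $B>1$, where $C$ is an absolute constant.*

*(b) $\mathbb E\{G\tanh\Delta_\rho(s_\rho;\eta)\}\to0$ as $\rho\to0$, for every bounded measurable function $G$ of $\eta$.*

*Proof.* (a) For a continuous seminorm $N$ of a centered Gaussian vector, with $\mathbb EN>0$, we have $\mathbb P(N\le t\,\mathbb EN)\le Ct$ with an absolute constant (Latała, 1999).

By stationarity, $\mathbb EN_\lambda(\eta_{x_i,\rho})$ does not depend on $i$. It increases continuously from $0$ to $\infty$, so we can choose $\lambda_-$ and $\lambda_+$ where it equals $e^s/B$ and $e^sB$. Apply the inequality above and Markov's inequality. Outside an event of probability $C/B$, both $\ell_i(\lambda_-)$ lie in $[s-2\log B,s)$ and both $\ell_i(\lambda_+)$ lie in $(s,s+2\log B]$. The $\lambda$ at level $s$ then lies between $\lambda_-$ and $\lambda_+$, and monotonicity gives the result.

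(b) Split the spectral representation at frequency $L$ to write $\eta=U+V$, where $U$ contains the mean and the frequencies $|\omega|\le L$. The processes $U$ and $V$ are independent, stationary and Gaussian. The law of $U$ is analytic and that of $V$ is not. Almost surely,

$$\sup_\lambda|N_\lambda(\eta_{x_i,\rho})-N_\lambda(V_{x_i,\rho})|\le\|U_{x_i,\rho}\|_A=O(\rho).$$

By (a), both seminorms at level $s_\rho$ are of exact order $e^{s_\rho}\ge\rho^{2/3}$ in probability. So (4), with $c_1=c_2=0$, shows that $\Delta_\rho(s_\rho;\eta)-\Delta_\rho(s_\rho;V)\to0$ in probability.

Reflection about $(x_1+x_2)/2$ preserves the law of $V$ and reverses the sign of its contrast. With $G_L=\mathbb E(G\mid U)$, independence then gives $\mathbb E\{G_L\tanh\Delta_\rho(s_\rho;V)\}=0$. Hence

$$\limsup_{\rho\to0}\big|\mathbb E\{G\tanh\Delta_\rho(s_\rho;\eta)\}\big|\le\mathbb E|G-G_L| .$$

The right side tends to zero as $L\to\infty$, by martingale convergence. ∎

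The contrast itself need not converge. Proposition 4 says only that it stays bounded in probability and favors neither location on any fixed event. This is all that we will use.

### 3.2 *Identification under an unknown covariance*

PROPOSITION 5: *Let the law of $\eta$ on $S$ be any mixture of laws in $\mathcal G$. Then $\bar p$ is almost surely a measurable function of $p/\bar p$.*

*Proof.* Draw two copies $\eta$ and $\tilde\eta$ that share the same $p/\bar p$ and are conditionally independent given it. Then $\sigma(\tilde\eta)=\theta\sigma(\eta)$ on $S$ for a random constant $\theta$. It suffices to show that $\theta=1$ almost surely. By symmetry, we need only rule out $\mathbb P(\theta<1)>0$.

Enlarge the probability space to carry the mixture components $\mu$ and $\tilde\mu$, and extensions of both fields to $\mathbb R^d$. Thus $\eta$ has law $\mu$ given $\mu$, and $\tilde\eta$ has law $\tilde\mu$ given $\tilde\mu$. We will never condition on both components at once. Restrict the fields to a line through the interior of $S$, on which (2) still holds.

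On $\{\theta<1\}$ we have $\tilde\eta=\Psi_\theta(\eta)$ on an interval. Both $\Psi_\theta$ and its inverse are analytic. By Proposition 3, almost surely on this event the two restricted laws are both analytic or both non-analytic.

*Both laws analytic.* The identity $\sigma(\tilde\eta)=\theta\sigma(\eta)$ extends to the whole line by analytic continuation, so $\tilde\eta$ is bounded above. However, (2) supplies infinitely many locations whose pairwise increments have variance bounded away from zero. Sudakov's inequality and Gaussian concentration then give $\sup\tilde\eta=\infty$ almost surely. This case has probability zero.

*Both laws non-analytic.* Suppose this case has positive probability. The path $\eta$ is not constant on the interval, and $\Psi_\theta'$ is strictly decreasing. We can therefore find nonrandom interior points $x_1,x_2$, constants $\delta,B>0$, and a subevent $A$ of positive probability on which

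$$c_i=\log\Psi_\theta'(\eta(x_i))\quad\text{satisfy}\quad c_1-c_2\ge2\delta,\qquad |c_i|\le B .$$

Write $\Delta=\Delta_\rho(s_\rho;\eta)$. Apply Proposition 4(b) given $\mu$, with $G=\mathbb P(A\mid\mu,\eta)$, and integrate over $\mu$. Do the same separately for $\tilde\mu$ and $\tilde\eta$. We obtain

$$\mathbb E(1_A\tanh\Delta)\to0,\qquad \mathbb E\{1_A\tanh\Delta_\rho(s_\rho;\tilde\eta)\}\to0 . \tag{5}$$

The level $s_\rho$ is uniform on an interval whose length tends to infinity. The second limit is thus unchanged if we shift $s_\rho$ by the bounded amount $(c_1+c_2)/2$.

By Proposition 4(a) and $e^{s_\rho}\le\rho^{1/3}$, both seminorms of $\eta$ at level $s_\rho$ tend to zero in probability on $A$. By continuity, so does $\|\eta_{x_i,\rho}-\eta(x_i)\|_\infty$. Proposition 2 and (4) now give

$$\Delta_\rho\Big(s_\rho+\frac{c_1+c_2}2;\tilde\eta\Big)=\Delta+\frac{c_1-c_2}2+o_P(1)\quad\text{on }A .$$

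Combining this with (5) yields

$$\mathbb E\big[1_A\{\tanh(\Delta+\delta)-\tanh\Delta\}\big]\to0 .$$

The integrand is nonnegative. By Proposition 4(a), it exceeds a fixed positive constant on an event of probability at least $\mathbb P(A)/2$. This is a contradiction. ∎

### 3.3 *From identification to estimation*

Treating all mixtures allows us to obtain a uniform statement by a minimax argument. The device is classical in testing (Kraft, 1955).

*Proof of Proposition 1.* By the Arzelà–Ascoli theorem, $\mathcal G_k$ is compact under convergence of $m$ and locally uniform convergence of $K$. By Kolmogorov's tightness criterion, this convergence implies weak convergence in $C(S)$.

For Lipschitz $T:L^1(S)\to[0,1]$ and a probability measure $\Lambda$ on $\mathcal G_k$, put

$$R(T,\Lambda)=\int\mathbb E_\mu|T(p/\bar p)-\bar p|\,d\Lambda(\mu).$$

This is convex in $T$. It is affine and continuous in $\Lambda$, which ranges over a compact convex set. The minimax theorem of Fan (1953) therefore gives $\inf_T\sup_\Lambda R=\sup_\Lambda\inf_TR$.

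Bounded Lipschitz functions are dense in $L^1$ of any Borel probability measure on a metric space. Proposition 5 thus gives $\inf_TR(T,\Lambda)=0$ for every $\Lambda$. Hence maps satisfying (3) exist. Every law in $\mathcal G$ belongs to all but finitely many $\mathcal G_k$, so $T_k(p/\bar p)\to\bar p$ almost surely.

Fix a Hölder continuous surface for which this convergence holds. In step (2), the ratio of the two cube probabilities is an $f$-weighted average of $r$ over the cube. All expected counts are at least a constant times $\sqrt n$. Bernstein's inequality and the Borel–Cantelli lemma give $\|\hat r-r\|_\infty=O(n^{-b})$ almost surely, for some $b>0$.

In step (3), $k\to\infty$, and using $\hat r$ in place of $r$ changes the value of $T_k$ by $O(n^{-b}\log n)$. Since $r/\!\int r=p/\bar p$, we conclude that $\hat\pi_n\to\bar p/\!\int r=\pi$. ∎

## 4. Example: Matérn fields

With more known about the covariance, the straight line of Section 2.2 gives an explicit estimator. In this section and the next, $f\equiv1$ is known, there are $n$ presences, and

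$$\eta=m+W,\qquad \varphi(\omega)\asymp(1+|\omega|)^{-2\alpha-d}. \tag{6}$$

Here the trend $m$ is any infinitely differentiable function on $\mathbb R^d$, and $W$ is a centered stationary Gaussian field with spectral density $\varphi$.

Divide $S$ into $J=h^{-d}$ cubes with lower corners $x_j$ and side $h\asymp n^{-1/(2\alpha+d)}$. Fix an integer $M>2\alpha+1$. Let $\psi$ be a nonzero bounded function supported on $[0,1]^d$ and orthogonal to all polynomials of degree below $M$. Define

$$c_j(u)=\int\psi(z)\,u(x_j+hz)\,dz .$$

Split the presences into three parts of equal size, and proceed as follows.

(1) In each of the first two parts, estimate $c_j(r)$ by the sample mean of $h^{-d}\psi((x-x_j)/h)$. Let $y_j$ be the product of the two estimates.

(2) Let $\hat r_j$ be the histogram density estimate on cube $j$ from the third part.

(3) Solve $\sum_j\hat r_j^k\{y_j-\hat r_j^2(b_0+b_1\hat r_j+b_2\hat r_j^2)\}=0$ for $k=0,1,2$, and report $\hat\pi=-b_1/(2b_0)$.

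The procedure uses $\alpha$, but no other information about $m$ or $\varphi$.

PROPOSITION 6: *Assume (6), with $\alpha$ not an integer and $\kappa=\min(\alpha,1)\ge d/2$. Then $\hat\pi-\pi=O_P(n^{-d/(4\alpha+2d)})$.*

We will use Gaussian integration by parts. Let $H$ be the reproducing kernel Hilbert space of $W$, let $\nabla$ be the Malliavin derivative, and let $\operatorname{div}$ be its adjoint. For a scalar $G$ and an $H$-valued $u$, both square integrable with square integrable derivatives,

$$\mathbb E\langle\nabla G,u\rangle_H=\mathbb E(G\operatorname{div}u),\qquad \mathbb E(\operatorname{div}u)^2\le\mathbb E\|u\|_H^2+\mathbb E\|\nabla u\|_{H\otimes H}^2 \tag{7}$$

(Nualart, 2006, Section 1.3). Its use for weighted quadratic variations follows Nourdin, Nualart and Tudor (2010).

*Proof.* Since $|\hat\psi(\omega)|\le C\min(1,|\omega|^M)$, the spectral representation gives

$$\tau^2=\operatorname{Var}c_j(W)\asymp h^{2\alpha},\qquad \operatorname{Cov}\{W(x_j),c_j(W)\}=O(h^{2\alpha}).$$

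Put $\xi_j=c_j(W)/\tau$. The spectral density of this lattice process is at most a constant times the periodization of $\min(1,|\omega|^{2M})|\omega|^{-2\alpha-d}$, which is bounded. Hence the Gram matrix of the vectors $e_j=\nabla\xi_j$ has bounded operator norm.

*Linearization.* Write $\eta(x_j+hz)=P(z)+R(z)$, where $P$ is the trend plus the Taylor polynomial of $W$ of degree $\lfloor\alpha\rfloor$. In every $L^q$, uniformly in $j$ and $z$, we have $R=O(h^\alpha)$ and $P-\eta(x_j)=O(h)$. The $M$th derivatives of $\sigma(P)$ are $O(h^M)$, so $\int\psi\,\sigma(P)=O(h^M)$. Also $\int\psi R=\tau\xi_j$. Therefore, in every $L^q$,

$$c_j(p)=\sigma'(\eta(x_j))\,\tau\xi_j+O(h^{\alpha+\kappa}). \tag{8}$$

*Averaging over cubes.* Let $w$ be smooth, with $w$ and $w'$ bounded. Write $\eta_j=\eta(x_j)$ and $u=\sum_jw(\eta_j)\xi_je_j$. Then

$$\sum_jw(\eta_j)(\xi_j^2-1)=\operatorname{div}u+\sum_jw'(\eta_j)\,\xi_j\operatorname{Cov}\{W(x_j),\xi_j\}.$$

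The bound on the Gram matrix gives $\mathbb E\|u\|^2+\mathbb E\|\nabla u\|^2=O(J)$. The last sum is $O_P(Jh^\alpha)$. By (7) and $\alpha\ge d/2$,

$$J^{-1}\sum_jw(\eta_j)(\xi_j^2-1)=O_P(h^{d/2}). \tag{9}$$

Take $w=\sigma^{k+2}(1-\sigma)^2$. Riemann sums of $w(\eta)$ have error $O_P(h^\kappa)$. Dividing by $\pi^{k+2}$, we obtain from (8) and (9)

$$J^{-1}\sum_jr(x_j)^kc_j(r)^2=\tau^2\Big\{\int r^{k+2}(1-\pi r)^2+O_P(h^{d/2})\Big\}. \tag{10}$$

*Sampling error.* Given $\eta$, the two vectors of estimates in step (1) are independent and unbiased. The cubes are disjoint and $nh^d\asymp h^{-2\alpha}$, so each vector has covariance matrix at most $C(\max r)h^{2\alpha}I$. Also $\max_j\hat r_j=O_P(1)$. A conditional variance calculation then gives

$$J^{-1}\sum_j\hat r_j^k\{y_j-c_j(r)^2\}=O_P(h^{2\alpha+d/2}).$$

Next, $J^{-1}\sum_j\{\hat r_j-r(x_j)\}^2=O_P(h^{2\kappa})$, while (8) gives $J^{-1}\sum_jc_j(r)^4=O_P(h^{4\alpha})$. By the Cauchy–Schwarz inequality, (10) remains true with left side $J^{-1}\sum_j\hat r_j^ky_j$.

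After division by $J$, the coefficient matrix in step (3) is $(\int r^{k+l+2})_{k,l=0}^2+O_P(h^{d/2})$. The limit is nonsingular, because $r$ is almost surely positive, continuous and nonconstant. Hence

$$(b_0,b_1,b_2)/\tau^2=(1,-2\pi,\pi^2)+O_P(h^{d/2}),$$

and the result follows. ∎

For $d=1$ this exponent also occurs in estimating a Hurst parameter from noisy observations (Gloter and Hoffmann, 2007).

## 5. The precision of estimates of $\pi$

The rate in Proposition 6 cannot be improved, even by an analyst who knows the trend and the covariance.

PROPOSITION 7: *Assume (6), for any $d\ge1$ and $\alpha>0$. If $\epsilon_n=o(n^{-d/(4\alpha+2d)})$, then every sequence of estimators satisfies $\mathbb P(|\hat\pi_n-\pi|\le\epsilon_n)\to0$.*

*Proof.* We adapt the argument behind the van Trees inequality (Gill and Levit, 1995). Moving $\eta$ in the direction $v=1+e^\eta=1/(1-p)$ rescales $p$ to first order and is invisible in the data. We approximate this direction by an element of $H$.

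Put $V=e^W$. Let $V_h$ be its convolution, at bandwidth $h\asymp n^{-1/(2\alpha+d)}$, with a kernel whose Fourier transform is smooth, compactly supported and equal to one near the origin. Let $\chi$ be smooth and compactly supported, with $\chi=1$ on $S$. Define

$$u=\chi\,(1+e^mV_h).$$

The stationary fields $V$ and $\nabla V$ have second moment functions proportional to $e^K$ and $Ke^K$. By (6), $\varphi*\varphi\le C\varphi$. Expanding the exponential shows that both spectral measures are bounded by $C\varphi(\omega)\,d\omega$ plus an atom at zero.

The norm of $H$ is equivalent to the Sobolev norm of order $\alpha+d/2$. In this norm the function $\chi e^me^{i\omega\cdot x}$ has squared length at most $C(1+|\omega|)^{2\alpha+d}$. Integrating against the two spectral measures over $|\omega|\le C/h$ gives the first bound below, and integrating their tails gives the second:

$$\mathbb E\|u\|_H^2+\mathbb E\|\nabla u\|_{H\otimes H}^2\le Ch^{-d},\qquad \mathbb E\int_S(u-v)^2\le Ch^{2\alpha}. \tag{11}$$

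Put $\zeta=(1-p)(u-v)$. In the direction $u$, the derivatives of $\pi$ and of the log-likelihood of the presences $X_1,\dots,X_n$ are

$$\dot\pi=\pi+\int p\zeta,\qquad Z=\sum_{i=1}^n\Big\{\zeta(X_i)-\int r\zeta\Big\}.$$

By (11), $\mathbb E(\pi Z)^2\le n\,\mathbb E\int_S\zeta^2\le Ch^{-d}$.

Choose a smooth $g$ with $|g|\le2\epsilon_n$, $0\le g'\le1$, and $g'=1$ on $[-\epsilon_n,\epsilon_n]$. The functional $G=\pi\,\mathbb E\{g(\pi-\hat\pi_n)\mid\eta\}$ is bounded and has a bounded derivative on $C(S)$. By (7), with $g$ and $g'$ evaluated at $\pi-\hat\pi_n$,

$$\mathbb E(\dot\pi g+\pi\dot\pi g'+\pi gZ)=\mathbb E(G\operatorname{div}u).$$

Using (11) and the Cauchy–Schwarz inequality, we find

$$\mathbb E\big\{\pi^2\,1(|\hat\pi_n-\pi|\le\epsilon_n)\big\}\le\mathbb E(\pi^2g')\le Ch^\alpha+C\epsilon_nh^{-d/2}\to0 .$$

The result follows because $\pi>0$ and its law does not depend on $n$. ∎

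## 6. Conclusions

Prevalence can be estimated from presence-only data without a parametric or additive form for the logit, and without any location where presence is certain. It is enough that the logit be a stationary Gaussian field satisfying (2). Its covariance need not be known or belong to a parametric family. Stationarity alone would not suffice, because $\Psi_\theta(\eta)$ is stationary whenever $\eta$ is.

The warning of Ward et al. (2009) about variability remains, and for Matérn fields it now has an exact form. The best rate is $n^{-1/4}$ for an exponential covariance along a river, and $n^{-1/5}$ for smoothness $3/2$ in the plane. At these rates, halving the error takes 16 and 32 times as many records.

Our results assume unbiased sampling of presences and a correct link. They do not cover fixed effects of rough covariates, and we have not studied finite-sample performance. An outside estimate of $\pi$ therefore remains valuable. Users of Gaussian field models should be aware that choosing such a model for the logit is already an identifying assumption about prevalence.

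## References

Adams, R. P., Murray, I., and MacKay, D. J. C. (2009). Tractable nonparametric Bayesian inference in Poisson processes with Gaussian process intensities. *Proceedings of the 26th International Conference on Machine Learning*, 9–16.

arXiv:2508.12446. Modeling positive and unlabeled data with a generalized additive density ratio model.

arXiv:2612.47769. Identifiable learning from positive and unlabeled data via a block additive density ratio model.

Baxter, G. (1956). A strong limit theorem for Gaussian processes. *Proceedings of the American Mathematical Society* **7,** 522–527.

Belyaev, Yu. K. (1959). Analytic random processes. *Theory of Probability and its Applications* **4,** 402–409.

Bergh, J. and Löfström, J. (1976). *Interpolation Spaces*. Springer, Berlin.

Blanchard, G., Lee, G., and Scott, C. (2010). Semi-supervised novelty detection. *Journal of Machine Learning Research* **11,** 2973–3009.

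Chan, G. and Wood, A. T. A. (2004). Estimation of fractal dimension for a class of non-Gaussian stationary processes and fields. *Annals of Statistics* **32,** 1222–1260.

Diggle, P. J., Tawn, J. A., and Moyeed, R. A. (1998). Model-based geostatistics. *Applied Statistics* **47,** 299–350.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences* **39,** 42–47.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1,** 59–79.

Gloter, A. and Hoffmann, M. (2007). Estimation of the Hurst parameter from discrete noisy data. *Annals of Statistics* **35,** 1947–1974.

Hastie, T. and Fithian, W. (2013). Inference from presence-only data; the ongoing controversy. *Ecography* **36,** 864–867.

Kirichenko, A. and van Zanten, H. (2015). Optimality of Poisson processes intensity learning with Gaussian processes. *Journal of Machine Learning Research* **16,** 2909–2919.

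Kraft, C. (1955). Some conditions for consistency and uniform consistency of statistical procedures. *University of California Publications in Statistics* **2,** 125–142.

Latała, R. (1999). On the equivalence between geometric and arithmetic means for log-concave measures. In *Convex Geometric Analysis*, 123–127. Cambridge University Press.

Lele, S. R. and Keim, J. L. (2006). Weighted distributions and estimation of resource selection probability functions. *Ecology* **87,** 3021–3028.

Nourdin, I., Nualart, D., and Tudor, C. A. (2010). Central and non-central limit theorems for weighted power variations of fractional Brownian motion. *Annales de l'Institut Henri Poincaré B* **46,** 1055–1079.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics*. Springer, Berlin, second edition.

Phillips, S. J. and Elith, J. (2013). On estimating probability of presence from use–availability or presence–background data. *Ecology* **94,** 1409–1419.

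Royle, J. A., Chandler, R. B., Yackulic, C., and Nichols, J. D. (2012). Likelihood analysis of species occurrence probability from presence-only data for modelling species distributions. *Methods in Ecology and Evolution* **3,** 545–554.

Ward, G., Hastie, T., Barry, S., Elith, J., and Leathwick, J. R. (2009). Presence-only data and the EM algorithm. *Biometrics* **65,** 554–563.

Zhang, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. *Journal of the American Statistical Association* **99,** 250–261.
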